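# Non-revelation Mechanisms, One Sample, and the Correlation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a designer must know to run a pay-as-bid mechanism whose welfare is high whenever the bidders have low regret. For independent, non-negative valuations, one hidden sample of each bidder's valuation is enough. With it, one call to any worst-case $\alpha$-approximation algorithm for any welfare problem gives a pay-as-bid mechanism whose welfare is at least $\alpha/4$ of the optimum, minus the bidders' total regret. For single-dimensional bidders and a monotone algorithm the fraction is $\alpha/2$. The bounds cover every Bayes-Nash equilibrium and allow arbitrary feasibility constraints.

We also determine what is possible with no sample. Suppose each of $n$ bidders has one of at most $N$ valuations, including zero, with integer values up to $H$. The best guarantee of the above form, over all finite mechanisms and all payment rules, equals the correlation gap of the welfare problem up to a factor $O(\log^2(2nNH))$. For single-minded combinatorial auctions with $m$ items, and ignoring computation, one sample raises the best worst-case guarantee from $O(\log m/\sqrt m)$ to at least $1/2$.

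## 1 Introduction

This paper measures the value of data in the design of mechanisms where bidders pay what they bid. Bidders in such mechanisms shade their bids, and they often find their bids by trial and error. A useful welfare guarantee should therefore hold in every equilibrium, and it should degrade gradually when bidders only approximately best respond.

The price of anarchy literature gives guarantees of this kind without using data. They are strong when bidders are substitutes and polynomially weak when bidders are complements. Hartline and Taggart (2017) showed that data can overcome this weakness. In any single-dimensional environment with $n$ independent bidders, their surrogate-ranking mechanism obtains a $1-\epsilon$ fraction of the optimal welfare. It links $O(n/\epsilon^3)$ copies of the auction, uses expected order statistics of each value distribution, and is analyzed in its symmetric equilibrium.

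These results leave two questions. How much data is needed to escape the polynomial loss? And which environments need data at all?

We show that one sample per bidder escapes the loss. This remains true for multi-dimensional valuations, for public goods, and for allocation algorithms that are only available as black boxes. We then show that, up to logarithmic factors in the size of the type space, the environments that need data are those in which correlation among valuations can greatly increase the optimal welfare.

### 1.1 Motivating Example: Single-Minded Combinatorial Auctions

Consider $m$ items and the following standard instance (see Hartline, 2026). Each item has a small bidder who values it at 1. Two large bidders value the set of all items at 1. Suppose the feasible set with the highest total bid wins and winners pay their bids. It is an equilibrium for the large bidders to bid 1 and the small bidders to bid 0, because no small bidder can profitably change the outcome alone. Welfare is 1 and the optimum is $m$.

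A greedy allocation rule improves the worst case from $1/m$ to order $1/\sqrt m$ (Lucier and Borodin, 2010). Dütting and Kesselheim (2015) show that smoothness arguments cannot go further.

Now suppose the designer privately holds one draw $\hat v_i$ from each bidder's value distribution. She gives bidder $i$ the weight $\max(b_i,\hat v_i/2)$, serves the feasible set of largest weight, and charges each winner her bid $b_i$. The sample acts as a floor on the bidder's weight and never excludes her. In the example the small bidders have total weight at least $m/2$, however little they bid. We prove that this mechanism obtains half the optimal welfare in every equilibrium, for every product distribution and every feasibility constraint.

### 1.2 Approach and Results

Call a mechanism *$\gamma$-robust* if its welfare plus the bidders' total regret is always at least a $\gamma$ fraction of the optimal welfare (Definition 1).

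**One sample.** We call half of a sampled valuation a *surrogate bid*. Our mechanisms run the allocation algorithm on a mixture of real and surrogate bids. The surrogates ensure that the algorithm finds an outcome of high total weight. The weight that comes from real bids is collected as revenue. The weight that comes from surrogates is utility that the bidders could have secured, since a bidder who bids half her valuation is distributed exactly as her surrogate.

For independent, non-negative valuations and a sample hidden from the bidders, this makes any $\alpha$-approximation algorithm $\alpha/4$-robust. It makes any monotone single-dimensional one $\alpha/2$-robust (Theorem 5). Lucier and Borodin (2010) asked whether an arbitrary approximation algorithm can be converted into a mechanism that approximately keeps its ratio in every Bayes-Nash equilibrium. Theorem 5 answers yes when one sample is available.

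**No sample.** The *correlation gap* $\kappa$ of an environment is the smallest fraction of optimal welfare that remains when a joint distribution of valuations is replaced by the product of its marginals. No sample-free mechanism with finite message sets is better than $\kappa$-robust, whatever its payment rule. Conversely, suppose each bidder has at most $N$ valuations, including zero, with integer values up to $H$. Then some sample-free pay-as-bid mechanism is $\Omega(\kappa/\log^2(2nNH))$-robust (Theorem 10).

The converse reuses the one-sample argument. By the minimax theorem we may assume that the joint distribution of bids and valuations is known. We then manufacture surrogates from the conditional distribution of valuations given some of the bids.

**Scope.** All our results concern welfare. Compared with Hartline and Taggart (2017), we obtain a constant fraction of the optimum rather than $1-\epsilon$, and our basic mechanism samples valuations rather than bids (but see Section 3.2). Our impossibility results concern low-regret play and make no claim about exact equilibria. The mechanism of Theorem 10 is not computationally efficient, and its bound is informative only when $\log N$ is small, as it is for single-dimensional bidders with moderate $H$. We do not know whether the constants or the logarithmic factors are the best possible.

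### 1.3 Related Work

Smoothness (Roughgarden, 2009; Syrgkanis and Tardos, 2013) is the usual route to robust guarantees, and bidding half one's value is its usual deviation (e.g., Lucier and Paes Leme, 2011). It applies to greedy algorithms (Lucier and Borodin, 2010) and to certain relax-and-round algorithms (Dütting et al., 2015). Dütting and Kesselheim (2015) characterize the bound that smoothness proves for a *given* single-dimensional allocation algorithm; see also Hartline et al. (2023). Theorem 10 optimizes over all mechanisms and expresses the answer by a quantity that involves no incentives.

Roughgarden (2014) derives limits on approximate equilibria from communication and computational complexity. Lemma 11 shares with that work the idea that an equilibrium of one instance constrains other instances. It requires no bound on complexity. The correlation gap is due to Agrawal et al. (2010), and Yan (2011) brought it to mechanism design.

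Feeding an algorithm resampled types originates in the truthful Bayesian reductions of Hartline and Lucier (2010), Hartline et al. (2011), and Bei and Huang (2011). They lose almost no welfare, but they use many samples. For multi-dimensional types, truthful reductions that preserve an algorithm's average welfare can require exponentially many queries (Gergatsouli et al., 2019). We assume a worst-case approximation guarantee and give up truthfulness.

Single samples have been used as reserve prices (Dhangwatnotai et al., 2010) and in prophet inequalities (Azar et al., 2014; Dütting et al., 2024; Cristi and Zhang, 2026). We borrow from that literature the symmetry between a value and its sample. Feldman et al. (2013) use a related symmetry in a price of anarchy proof, and Palazzotto and Cristi (2026) add a phantom bidder to first-price procurement auctions. The conditioning step in Section 4.3 adapts an idea of Montanari (2008) and Raghavendra and Tan (2012).

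## 2 Preliminaries

An *environment* has $n$ agents and a set $O$ of outcomes. Agent $i$ has a valuation $v_i:O\to[0,\infty)$ from a set $V_i$, and $V=\prod_i V_i$. Her utility is her value for the outcome minus her payment. For a profile $z$ of such functions and a distribution $F$ over profiles, write
$$\mathrm{OPT}(z)=\max_{o\in O}\sum_i z_i(o),\qquad \mathrm{OPT}(F)=\mathbb E_{v\sim F}[\mathrm{OPT}(v)].$$
Unless stated otherwise, valuations are drawn from a product distribution $F=F_1\times\cdots\times F_n$. We assume that these maxima are attained, that all maps are measurable, and that expected values and payments are finite.

The environment is *single-dimensional* if $O\subseteq[0,1]^n$ and agent $i$'s value for $x\in O$ is $v_ix_i$ for a number $v_i\ge0$. We do not assume that $O$ is downward closed.

A *mechanism* maps one message from each agent to a random outcome and payments. It is *finite* if its message sets are finite. It is *sample-free* if it depends only on the environment. It is *pay-as-bid* if agent $i$'s message is a function $b_i:O\to[0,\infty)$ from a set $B_i$ and she pays $b_i(o)$ when the outcome is $o$. We require $v_i/2\in B_i$ for every $v_i\in V_i$. For single-dimensional agents a bid is a non-negative number, and this is the winner-pays-bid format.

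A possibly randomized algorithm $A$ is an *$\alpha$-approximation* if $\mathbb E[\sum_i z_i(A(z))]\ge\alpha\,\mathrm{OPT}(z)$ for all $z\in\prod_iB_i$. A single-dimensional algorithm is *monotone* if each agent's expected allocation is non-decreasing in her own input.

A *play* consists of a random state $\omega$ and strategies that map $(v_i,\omega)$ to a message for each agent $i$. The state is independent of the valuations and of the mechanism's randomness, including any sample. Let $U_i$ be agent $i$'s expected utility in the play. Let $U_i^*$ be the supremum of her expected utility over deviations that depend only on $v_i$ and private randomness, with the other strategies fixed. Define $\mathrm{Regret}=\sum_i(U_i^*-U_i)$. Expected welfare is expected revenue plus $\sum_iU_i$, so
$$\mathrm{Welfare}+\mathrm{Regret}=\mathrm{Rev}+\sum_iU_i^*.\tag{1}$$

**Definition 1.** A mechanism is *$\gamma$-robust for $F$* if $\mathrm{Welfare}+\mathrm{Regret}\ge\gamma\,\mathrm{OPT}(F)$ in every play. It is *$\gamma$-robust* if this holds for every product distribution $F$.

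A mixed Bayes-Nash equilibrium (BNE) is a play with zero regret, where $\omega$ holds the agents' private coins. Repeated play with fresh valuations and samples in each round is also covered. Take $\omega$ to be a uniformly random round together with the preceding history and the agents' coins. Regret then vanishes when agents use no-regret algorithms (Hartline et al., 2015).

**Definition 2.** For a distribution $D$ on $V$, let $D^\times$ be the product of its $n$ marginals. The *correlation gap* of the environment is
$$\kappa=\inf_D\ \mathrm{OPT}(D^\times)/\mathrm{OPT}(D),$$
where $D$ ranges over finitely supported distributions with $\mathrm{OPT}(D)>0$.

We always have $\kappa\ge1/n$, because $\mathrm{OPT}(D)\le\sum_i\mathbb E[\max_ov_i(o)]\le n\,\mathrm{OPT}(D^\times)$.

## 3 Surrogate-Bid Mechanisms

In this section we define two pay-as-bid mechanisms, analyze them, and discuss how their sample can be obtained. Both use an algorithm $A$ and a profile $\hat v\sim F$ that is independent of the valuations and hidden from the agents.

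**Definition 3.** The *floor mechanism* for a single-dimensional environment works as follows on bids $b$:

1. For each agent $i$, set $z_i=\max(b_i,\hat v_i/2)$.
2. Choose the allocation $x=A(z)$ and charge each agent $b_ix_i$.

**Definition 4.** The *swap mechanism* for a general environment works as follows on bids $b$:

1. For each agent $i$, flip an independent fair coin. Set $z_i=b_i$ on heads and $z_i=\hat v_i/2$ on tails.
2. Choose the outcome $o=A(z)$ and charge each agent $b_i(o)$.

Neither mechanism alters the algorithm's output. They therefore apply even when agents cannot be excluded from the outcome.

### 3.1 Equilibrium Analysis

**Theorem 5.** *Let valuations be independent and non-negative, and let $A$ be an $\alpha$-approximation. The swap mechanism is $\alpha/4$-robust. If the environment is single-dimensional and $A$ is monotone, the floor mechanism is $\alpha/2$-robust.*

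Fix a play. Say that agent $i$ is *represented* if the algorithm receives her surrogate in place of her bid. This means $\hat v_i/2>b_i$ in the floor mechanism and tails in the swap mechanism. Her surrogate's expected contribution to the algorithm's objective is
$$S_i=\mathbb E\big[z_i(A(z))\,\mathbf 1\{i\text{ is represented}\}\big].$$

**Lemma 6.** *In both cases of Theorem 5, $U_i^*\ge S_i$.*

*Proof.* The profile $z_{-i}$ is determined by $\omega$ and by the other agents' valuations, samples and coins. It is therefore independent of agent $i$'s valuation, sample and coin, and it does not change when she deviates. For $c\in B_i$ define
$$a_i(c)=\mathbb E\big[c(A(c,z_{-i}))\big].$$
Since $v_i$ and $\hat v_i$ have the same distribution, $\mathbb E[a_i(v_i/2)]=\mathbb E[a_i(\hat v_i/2)]$.

Let agent $i$ deviate to the bid $v_i/2$. Her utility at any outcome $o$ is then $v_i(o)/2\ge0$.

In the swap mechanism her bid reaches the algorithm with probability $1/2$. Hence
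$$U_i^*\ge\tfrac12\mathbb E[a_i(v_i/2)]=\tfrac12\mathbb E[a_i(\hat v_i/2)]=S_i.$$

In the floor mechanism her input to the algorithm is at least $v_i/2$, so monotonicity gives $U_i^*\ge\mathbb E[a_i(v_i/2)]$. In the original play $z_i=\hat v_i/2$ whenever she is represented, so $S_i\le\mathbb E[a_i(\hat v_i/2)]$. ∎

*Proof of Theorem 5.* An agent who is not represented pays exactly $z_i(A(z))$, and all payments are non-negative. By (1) and Lemma 6,
$$\mathrm{Welfare}+\mathrm{Regret}\ \ge\ \mathrm{Rev}+\sum_iS_i\ \ge\ \mathbb E\Big[\sum_iz_i(A(z))\Big]\ \ge\ \alpha\,\mathbb E[\mathrm{OPT}(z)].$$
In the floor mechanism $z\ge\hat v/2$, so $\mathbb E[\mathrm{OPT}(z)]\ge\mathrm{OPT}(F)/2$. In the swap mechanism, evaluate $z$ at an optimal outcome for $\hat v$. Each agent is represented with probability $1/2$ independently of $\hat v$, so $\mathbb E[\mathrm{OPT}(z)]\ge\mathrm{OPT}(F)/4$. ∎

**Corollary 7.** *Under the hypotheses of Theorem 5, every BNE of the swap mechanism has welfare at least $\frac\alpha4\mathrm{OPT}(F)$, and every BNE of the floor mechanism has welfare at least $\frac\alpha2\mathrm{OPT}(F)$.*

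The analysis of the floor mechanism is tight. In the example of Section 1.1, give both large bidders value $(m+1)/2$. Let them bid that value and let the small bidders bid 0. A small bidder must bid at least 1 to win, and a large bidder who lowers her bid loses. This is an equilibrium with welfare $(m+1)/2$, against an optimum of $m$.

### 3.2 Inference

The sample can come from an estimate of $F$, and the estimate itself may be public.

**Proposition 8.** *In Theorem 5, draw the hidden sample from a product distribution $\hat F$ on $V$ instead of from $F$. For each $i$, fix any coupling $(v_i,w_i)$ of $F_i$ and $\hat F_i$, and let $\delta_i=\mathbb E[\sup_o(w_i(o)-v_i(o))^+]$. Then every play satisfies*
$$\mathrm{Welfare}+\mathrm{Regret}\ge\gamma\,\mathrm{OPT}(\hat F)-\sum_i\delta_i,$$
*where $\gamma=\alpha/4$ for the swap mechanism and $\gamma=\alpha/2$ for the floor mechanism.*

*Proof.* Let agent $i$ deviate by drawing $w_i$ conditionally on $v_i$ and bidding $w_i/2$. Her expected utility is at least $\mathbb E[w_i(o)/2]-\delta_i$, where $o$ is the resulting outcome. Since $w_i$ is distributed as $\hat v_i$, the proof of Lemma 6 gives $U_i^*\ge S_i-\delta_i$. The rest of the proof of Theorem 5 applies with $\hat F$ in place of $F$. ∎

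For example, independent past bids that lie between $\beta v_i$ and $v_i$ can serve as the sample, at the cost of a factor $\beta$.

In the batched environment of Hartline and Taggart (2017), the mechanism can collect its own sample. There, $T$ independent copies of the environment, with distinct agents, are run simultaneously.

**Corollary 9.** *Consider a single-dimensional environment with independent values in $[0,H]$, in which it is feasible to serve nobody or any one agent alone. Let $A$ be a monotone $\alpha$-approximation. For every $T\ge2$ there is a winner-pays-bid mechanism for $T$ copies, not depending on $F$, whose every BNE obtains a $(1-1/T)\alpha/2$ fraction of the optimal welfare.*

*Proof.* In the first copy, pick an agent uniformly at random and serve her with probability $\min(1,b_i/H)$. Her unique optimal bid is $v_i/2$. Use the bids of the first copy as the floors in every other copy, and apply Corollary 7 to each of them. ∎

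Corollary 9 assumes exact best responses in the first copy. The next section shows that bids alone do not give a robust guarantee.

## 4 Approximation without Samples

We now characterize the robustness of sample-free mechanisms. Throughout this section $O$ is finite, and each $V_i$ contains the zero valuation, has at most $N$ elements, and consists of functions into $\{0,1,\dots,H\}$. We assume that some valuation is non-zero.

**Theorem 10.** *In such an environment, no finite sample-free mechanism is $\gamma$-robust for any $\gamma>\kappa$. There is a finite sample-free pay-as-bid mechanism that is $\gamma$-robust for*
$$\gamma=\Omega\big(\kappa/\log^2(2nNH)\big).$$
*Its guarantee also holds for every correlated distribution of valuations.*

Section 4.1 proves the first statement. Section 4.2 reduces the second to a problem with a known distribution. Section 4.3 finds surrogates for that problem, and Section 4.4 gives an allocation rule that uses them. Section 4.5 combines the steps.

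### 4.1 Independence vs. Correlation

**Lemma 11.** *Fix a finite mechanism with an arbitrary payment rule, and a distribution $D$ on $V$. There are message distributions $\mu_1,\dots,\mu_n$ with the following property. If each agent independently sends a message from $\mu_i$, and $\mathrm{Welfare}(v)$ and $\mathrm{Regret}(v)$ refer to the fixed valuation profile $v$, then*
$$\mathbb E_{v\sim D}\big[\mathrm{Welfare}(v)+\mathrm{Regret}(v)\big]\le\mathrm{OPT}(D^\times).$$

*Proof.* The Bayesian game with prior $D^\times$ is finite, so it has a mixed BNE. Let $\mu_i$ be the distribution of agent $i$'s message in this equilibrium, and let $\mathrm{Rev}$ be its revenue. Let $u_i(c)$ be the best-response utility of valuation $c$ against $\prod_{j\ne i}\mu_j$. By (1),
$$\mathrm{Welfare}(v)+\mathrm{Regret}(v)=\mathrm{Rev}+\sum_iu_i(v_i).$$
The expectation of the right side depends only on the marginals of $v$, so it is the same under $D$ and $D^\times$. Under $D^\times$ it is the welfare of the equilibrium, which is at most $\mathrm{OPT}(D^\times)$. ∎

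Point masses are product distributions. A $\gamma$-robust finite sample-free mechanism therefore satisfies $\gamma\,\mathrm{OPT}(D)\le\mathrm{OPT}(D^\times)$ for all $D$. This is the first statement of Theorem 10.

The lemma has three further consequences.

- Welfare and regret are both non-negative in these plays. Multiplying regret by $C\ge1$ in Definition 1 thus improves the limit to at most $C\kappa$.
- The messages have the same distribution for every $v$. Samples of bids cannot distinguish these plays from the equilibrium under $D^\times$.
- The same bound holds when $D$ itself is the prior, even if the mechanism is tailored to $D$. Independence cannot be dropped from Theorem 5.

### 4.2 Reduction to a Known Distribution

For a lottery $\pi$ over outcomes, write $c(\pi)$ for the expected value of valuation $c$. A *rule* $x$ maps each report profile $r\in V$ to a lottery. Define
$$\Phi(x;r,v)=\sum_ir_i(x(r))+\sum_iv_i(x(v_i,r_{-i})).$$

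**Lemma 12.** *Suppose that for every distribution of $(r,v)$ on $V\times V$ with $\mathrm{OPT}(v)\ge1$ always, some rule $x$ has $\mathbb E[\Phi(x;r,v)]\ge\gamma\,\mathbb E[\mathrm{OPT}(v)]$. Then some finite sample-free pay-as-bid mechanism is $\gamma/2$-robust for every distribution on $V$.*

*Proof.* The rules form a compact convex set, and $\Phi$ is linear in the rule. By the minimax theorem, a single rule $x$ has $\Phi(x;r,v)\ge\gamma\,\mathrm{OPT}(v)$ whenever $\mathrm{OPT}(v)\ge1$. For all other $v$ we have $\mathrm{OPT}(v)=0$, and the inequality is trivial.

Let $B_i=\{c/2:c\in V_i\}$, and on bids $b$ draw the outcome from $x(2b)$. For any $b$ and $v$, the revenue plus the utilities of the unilateral deviations to $v_i/2$ equals $\Phi(x;2b,v)/2$. Take expectations and apply (1). ∎

From now on fix such a distribution of $(r,v)$, and let $M=\mathbb E[\mathrm{OPT}(v)]\ge1$.

If $r$ and $v$ were independent, we could draw surrogates from the marginals of $v$ and argue as in Section 3, losing only a further factor $\kappa$. In general the other agents' reports carry information about $v_i$. A surrogate may then take a value that has become very unlikely given those reports, and its weight no longer corresponds to deviation utility.

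### 4.3 Surrogates via Conditioning

We reveal the reports in $L=\lceil64\ln(4nNH)\rceil$ steps and look for a step at which conditional probabilities seldom drop sharply. A *labeling* assigns each agent $j$ a step $\ell_j\in\{1,\dots,L\}$. For $t=0,\dots,L$, let
$$I_{i,t}=(r_j:\ j\ne i,\ \ell_j\le t),\qquad P_{i,t}(c)=\Pr[v_i=c\mid I_{i,t}].$$
For a fixed labeling, $P_{i,t}(c)$ is a martingale in $t$. It does not depend on $\ell_i$.

**Definition 13.** Valuation $c$ of agent $i$ *falls* at step $t$ if $P_{i,t}(c)<P_{i,t-1}(c)/4$. It is *stable* at step $t$ if, conditioned on $I_{i,t-1}$, it falls at step $t$ with probability at most $1/2$. The profile $y^t$ has $y_i^t=v_i$ if $\ell_i=t$ and $v_i$ is stable at step $t$, and $y^t_i=0$ otherwise.

**Lemma 14.** *There are a labeling and a step $t$ with $\mathbb E[\mathrm{OPT}(y^t)]\ge M/(2L)$.*

*Proof.* Fix a labeling, an agent $i$ and a valuation $c$, and abbreviate $P_t=P_{i,t}(c)$. When $P_{t-1}>0$, the ratio $\rho=P_t/P_{t-1}$ has conditional mean 1. Therefore
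$$\mathbb E[\sqrt\rho\mid I_{i,t-1}]=1-\tfrac12\mathbb E[(1-\sqrt\rho)^2\mid I_{i,t-1}].$$
This is always at most 1. If $c$ is unstable at step $t$, then $(1-\sqrt\rho)^2>1/4$ with conditional probability above $1/2$, so it is at most $15/16$. When $P_{t-1}=0$, we have $P_t=0$ and $c$ is stable.

Let $K_i(c)$ be the number of steps at which $c$ is unstable. Stability at step $t$ is determined by $I_{i,t-1}$. Iterating the bounds above gives
$$\mathbb E\big[\sqrt{P_L}\,(16/15)^{K_i(c)}\big]\le1.$$
Since $K_i(c)$ is determined by $I_{i,L}$ and $P_L\le\sqrt{P_L}$,
$$\Pr[v_i=c,\ K_i(c)\ge L/4]=\mathbb E\big[P_L\mathbf 1\{K_i(c)\ge L/4\}\big]\le(15/16)^{L/4}\le\frac1{4nNH}.\tag{2}$$

Now draw the labels independently and uniformly, and let $o^*$ be an optimal outcome for $v$. The steps at which $v_i$ is stable are determined by $(r,v,\ell_{-i})$. Conditioned on these, $v_i$ is stable at step $\ell_i$ with probability $1-K_i(v_i)/L$. Evaluating each $y^t$ at $o^*$ gives
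$$\sum_t\mathbb E[\mathrm{OPT}(y^t)]\ge\sum_i\mathbb E\Big[v_i(o^*)\Big(1-\frac{K_i(v_i)}L\Big)\Big]\ge\frac34M-H\sum_i\Pr[K_i(v_i)\ge L/4].$$
By (2), the last term is at most $1/4\le M/4$. The sum is thus at least $M/2$, and some labeling and step attain $M/(2L)$. ∎

### 4.4 Capped Allocation Rules

Fix the labeling and the step $t$ of Lemma 14, and write
$$y=y^t,\qquad R=\{j:\ell_j<t\},\qquad Q=\{j:\ell_j=t\}.$$
For $i\in Q$ we have $I_{i,t-1}=r_R$ and $I_{i,t}=r_{(R\cup Q)\setminus\{i\}}$.

A stable surrogate may still fall half of the time, and an optimizer could favor exactly the surrogates that fall. We control this by capping what any one agent can contribute to the objective. For $u>0$ define
$$\mathrm{OPT}_u(z)=\max_\pi\sum_i\min\{u,z_i(\pi)\},$$
where $\pi$ ranges over lotteries. Fix a maximizer $\pi_u(z)$ that depends only on $u$ and $z$.

**Definition 15.** The *capped rule* $x^u$ works as follows on reports $r$:

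1. For each $i\in Q$, independently draw $s_i$ from the distribution of $y_i$ given $r_R$. If $r_R$ has probability zero, use $s_i=0$.
2. For each $i\in Q$, flip a fair coin. Set $z_i=r_i$ on heads and $z_i=s_i$ on tails. For $i\notin Q$, set $z_i=s_i=0$.
3. Output the lottery $\pi_u(z)$.

Let $\tilde s$ be the profile that equals $s_i$ for agents with tails and is zero for all others. Define $f(u)=\mathbb E[\mathrm{OPT}_u(\tilde s)]$.

Conditioned on $r_R$, the distribution of $s$ is the product of the marginals of $y$. Each $s_i$ is kept in $\tilde s$ with probability $1/2$. The cap $H$ never binds, so Definition 2 and Lemma 14 give
$$f(H)\ge\tfrac12\mathbb E[\mathrm{OPT}(s)]\ge\frac\kappa2\,\mathbb E[\mathrm{OPT}(y)]\ge\frac{\kappa M}{4L}.\tag{3}$$

The next lemma shows that any weight collected from fallen surrogates can also be collected with half the cap.

**Lemma 16.** *For every $u>0$, $f(u)\le4\,\mathbb E[\Phi(x^u;r,v)]+f(u/2)$.*

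*Proof.* Let $\pi=\pi_u(z)$ and $w_i=\min\{u,z_i(\pi)\}$. Since $z\ge\tilde s$, we have $f(u)\le\mathbb E[\sum_{i\in Q}w_i]$. We split this sum into three parts.

*Agents with heads.* They contribute at most $\mathbb E[\sum_ir_i(x^u(r))]$, which is the first sum in $\Phi$.

*Agents with tails whose surrogate does not fall at step $t$.* For $i\in Q$ define
$$a_i(c)=\mathbb E\big[c(\pi_u(c,z_{-i}))\mid I_{i,t}\big].$$
The profile $z_{-i}$ is generated from $I_{i,t}$ and fresh randomness. Conditioned on $I_{i,t}$, it is therefore independent of $v_i$, $s_i$ and $i$'s coin. Also, each $c\ne0$ has conditional probability at most $P_{i,t-1}(c)$ of being $s_i$. The contribution of agent $i$ is thus at most
$$\tfrac12\,\mathbb E\Big[\sum_cP_{i,t-1}(c)\,\mathbf 1\{c\text{ does not fall}\}\,a_i(c)\Big]\le4\cdot\tfrac12\,\mathbb E\Big[\sum_cP_{i,t}(c)\,a_i(c)\Big]=4\cdot\tfrac12\,\mathbb E\big[v_i(\pi_u(v_i,z_{-i}))\big].$$
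Suppose agent $i$ reports $v_i$ instead of $r_i$. Because $i\notin R$, this leaves $z_{-i}$ unchanged, and her report is used with probability $1/2$. The last expression is therefore at most $4\,\mathbb E[v_i(x^u(v_i,r_{-i}))]$. In total, this part is at most four times the second sum in $\Phi$.

*Agents with tails whose surrogate falls at step $t$.* Condition on $r_R$, on $s$ and on the coins, and let $\bar\pi$ be the conditional average of $\pi$. The surrogates and coins were generated from $r_R$ and fresh randomness, so the remaining reports keep their distribution given $r_R$. Every non-zero $s_i$ is stable, and hence falls with conditional probability at most $1/2$.

For an agent with tails, the conditional expectation of $w_i\mathbf 1\{s_i\text{ falls}\}$ is therefore at most $u/2$. It is also at most $s_i(\bar\pi)$, because $w_i\le s_i(\pi)$. Summing over agents gives at most
$$\sum_i\min\{u/2,\tilde s_i(\bar\pi)\}\le\mathrm{OPT}_{u/2}(\tilde s),$$
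whose expectation is $f(u/2)$.

Adding the three parts proves the lemma. ∎

### 4.5 Proof of Theorem 10

The first statement was proved in Section 4.1. For the second, let $J=\lceil\log_2(8n^2HL)\rceil$. Since $f(u)\le nu$, $\kappa\ge1/n$ and $M\ge1$,
$$f(H2^{-J})\le\frac1{8nL}\le\frac{\kappa M}{8L}.$$
Sum Lemma 16 over the caps $u=H,H/2,\dots,H2^{-(J-1)}$ and apply (3). For one of these $J$ caps,
$$\mathbb E[\Phi(x^u;r,v)]\ge\frac1{4J}\Big(\frac{\kappa M}{4L}-\frac{\kappa M}{8L}\Big)=\frac{\kappa M}{32LJ}.$$
The distribution of $(r,v)$ was arbitrary, so Lemma 12 gives a mechanism that is $\kappa/(64LJ)$-robust for every distribution on $V$. Both $L$ and $J$ are $O(\log(2nNH))$. ∎

## 5 Implications

Theorem 10 shows that, under its hypotheses and up to its logarithmic factors, sample-free robust design loses nothing by using the pay-as-bid format. It also loses nothing by insisting on a guarantee for correlated valuations.

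Together with Theorem 5, it gives the value of one sample in specific environments. The correlation gaps are bounded in Appendix A.

**Corollary 17.** *Assume independent valuations.*

1. *In single-minded combinatorial auctions with publicly known bundles, the floor mechanism with an exact optimizer is $1/2$-robust. For each prime $k$ there is such an environment with $m=k^2$ items in which no finite sample-free mechanism is better than $\frac{\ln k+2}{k}$-robust.*
2. *In combinatorial auctions with arbitrary non-negative valuations, the swap mechanism with an exact optimizer is $1/4$-robust.*
3. *For choosing a given number of public projects with monotone submodular valuations and bids, the swap mechanism with the greedy algorithm is $\frac{1-1/e}4$-robust. It runs in polynomial time with value queries.*
4. *For a single item, no finite sample-free mechanism is better than $(1-(1-1/n)^n)$-robust.*

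Part 3 uses the fact that greedy is a $(1-1/e)$-approximation for maximizing a non-negative monotone submodular function under a cardinality constraint (Nemhauser et al., 1978). Part 4 shows that, as $n$ grows, no finite sample-free mechanism improves on the $1-1/e$ smoothness bound of the first-price auction (Syrgkanis and Tardos, 2013).

For public decisions, the separation persists even when regret is arbitrarily small. The proof is in Appendix B.

**Proposition 18.** *Let $n$ agents choose one of $n^2k^2$ projects. Each agent has value 1 for at most $k$ projects and value 0 for the rest. For every finite sample-free mechanism, there are a product distribution with optimal welfare $n$ and independent strategies with welfare at most $3/2$ and total regret at most $3/(2k)$.*

With one sample and an exact optimizer, the swap mechanism has welfare at least $n/4-3/(2k)$ on that distribution in every play with that much regret.

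## A Proof of Corollary 17

The positive statements are cases of Theorem 5. The negative statements follow from Theorem 10 and two bounds on $\kappa$, both with values in $\{0,1\}$.

**Single-minded bidders.** Let the items be the points of $\mathbb Z_k^2$. For each $(a,c)\in\mathbb Z_k^2$, one agent wants the line $\{(x,ax+c):x\in\mathbb Z_k\}$. Two distinct lines are disjoint exactly when they have the same slope.

Let $D$ pick a uniformly random slope, give its $k$ agents value 1, and give all other agents value 0. Then $\mathrm{OPT}(D)=k$. Under $D^\times$, the number $Z_a$ of value-1 agents with slope $a$ is $\mathrm{Binomial}(k,1/k)$, so $\mathbb E[e^{Z_a}]\le e^{e-1}$. By Jensen's inequality,
$$\mathrm{OPT}(D^\times)=\mathbb E[\max_aZ_a]\le\ln\sum_a\mathbb E[e^{Z_a}]\le\ln k+2.$$

**A single item.** Let $D$ give value 1 to one uniformly random agent and 0 to the others. Then $\mathrm{OPT}(D)=1$ and $\mathrm{OPT}(D^\times)=1-(1-1/n)^n$. ∎

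## B Proof of Proposition 18

Under $F^0$, each agent makes $k$ independent uniform draws of a project and values the projects drawn. The optimal welfare is at most one plus the number of pairs of agents who share a project. Hence
$$\mathrm{OPT}(F^0)\le1+\binom n2\frac{k^2}{n^2k^2}\le\frac32.$$
Fix a BNE under $F^0$, with welfare $W_0\le3/2$ and revenue $\mathrm{Rev}$. Let $u_i(c)$ be the best-response utility of valuation $c$ against the other agents' equilibrium messages.

For a project $a$, obtain the product distribution $F^a$ by replacing every agent's first draw with $a$. Then $\mathrm{OPT}(F^a)=n$. Under $F^a$, let each agent draw her original valuation from its conditional distribution given her true valuation, and send an equilibrium message for the original. The messages have the equilibrium distribution. By (1),
$$\mathrm{Welfare}+\mathrm{Regret}=\mathrm{Rev}+\sum_i\mathbb E_{v_i\sim F_i^a}[u_i(v_i)].$$
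The average of $F_i^a$ over uniformly random $a$ is $F_i^0$, so the right side averages to $W_0$. Fix a project $a$ for which it is at most $W_0$.

An agent's true value for the outcome is below her original value only if the outcome equals her first draw and none of her other draws. There are $k$ such events, one for each position of the draw. They are disjoint, and they are equally likely because her message depends only on the set of her original draws. Each implies that her original value for the outcome is 1. She therefore loses at most a $1/k$ fraction of her expected equilibrium value.

It follows that $\mathrm{Welfare}\ge(1-1/k)W_0$, and so $\mathrm{Regret}\le W_0/k\le3/(2k)$. The strategies are independent, so regret is non-negative and $\mathrm{Welfare}\le W_0\le3/2$. ∎
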